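# Memorization without Interpolation in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Past a number of samples called the optimization threshold, an overparametrized two-layer ReLU network with small initialization stops fitting label noise and converges to a least squares predictor. We show that its weights nevertheless contain the training set. In the linear data model of Boursier and Flammarion, with $n\ge d^3$ samples in dimension $d$, each trained neuron provides one evaluation of a *dual network*, whose hidden weights are the training inputs and whose output weights are the rescaled noisy labels. This yields two width thresholds for an observer who sees only the final weights. Labels and membership can be recovered from width $n$ onwards, and inputs from width $nd$ onwards. Information-theoretic lower bounds match both thresholds up to logarithmic factors. The data is recorded during early alignment, and the collapse that prevents interpolation then preserves the record forever.

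## 1 Introduction

Memorization can mean that a model fits its training labels, or that the training samples can be extracted from it. The theory of extraction mostly derives the second property from the first. Haim et al. (2022) invert the optimality conditions of a maximum margin classifier, an approach whose identifiability is studied by Refael et al. (2025) and Shen et al. (2026). In kernel regimes, one uses that the parameter displacement is a combination of the training features (Loo et al., 2024; Tansley et al., 2026). For random features and $n=O(d)$, Iurada et al. (2025) show that the span of these features identifies training samples once there are many more than $nd$ parameters. This span property can fail under unregularized feature learning (arXiv:2612.09583).

Boursier and Flammarion (2025a) exhibit a regime where the first kind of memorization disappears. On noisy linear data, with small initialization and $n\gtrsim d^3\log d$, a two-layer ReLU network of arbitrarily large width converges to a pair of ordinary least squares (OLS) estimators. The cause is the early alignment of neurons (Maennel et al., 2018; Boursier and Flammarion, 2025b). They relate this *optimization threshold* to the passage from memorization to generalization in diffusion models. Tinaz et al. (2026) and Tsikouras et al. (2026) have since proved alignment for noiseless linear teachers with Gaussian inputs.

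We ask whether the second kind of memorization disappears too. **Beyond the optimization threshold, has the network forgotten its training set?** There are good reasons to expect so. Its predictor is described by $2d$ numbers, its neurons form two nearly parallel bundles, and its stationarity conditions are just the normal equations of least squares.

**Contributions.** We show that the answer depends on the width, and we locate the transitions. We first compute the fine structure of a bundle at convergence (Theorem 2). We then use it to recover labels (Theorem 3) and inputs (Theorem 4), and prove that narrower networks reveal neither (Theorem 5).

**Theorem 1 (Informal).** *Train a network of width $m$ from small initialization on $n\ge d^3$ samples of a specific noisy linear model. It converges to the OLS predictor. Up to logarithmic factors in $m$, an observer of the final weights alone:*

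- *can recognize training samples if and only if $m\gtrsim n$, and can then read off their noisy labels;*
- *can reconstruct almost all training inputs, up to sign, if and only if $m\gtrsim nd$.*

*At a larger polynomial width, reconstruction takes polynomial time.*

To our knowledge, these are the first matching bounds on the width needed to extract data from a network that converges without fitting that data.

## 2 Preliminaries

### 2.1 Notations

Asymptotics are for $d\to\infty$, and *w.h.p.* means with probability $1-o(1)$. The notation $\tilde O$ hides a factor $\log^Cd$, where $C$ depends only on the constants declared fixed. All bounds are uniform in the indices and in the initialization scale. We use the Euclidean norm for vectors and tensors, and the operator norm for matrices unless the Frobenius norm $\|\cdot\|_F$ is indicated.

### 2.2 Setting

The samples $(x_k,y_k)_{k\in[n]}$ are i.i.d. copies of
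$$x=s\,\beta^\star+\sqrt{d-1}\,\mathsf v,\qquad y=x^\top\beta^\star+\eta .$$
Here $\beta^\star$ is a unit vector, and we choose coordinates so that $\beta^\star=e_1$. The variables $s,\mathsf v,\eta$ are independent. The vector $\mathsf v$ is uniform on the unit sphere of $\mathsf H=e_1^\perp$, and $\eta\sim\mathcal N(0,\varsigma^2)$ for a fixed $\varsigma>0$. The variable $s$ is symmetric, with $\frac12\le|s|\le2$ and $\mathbb Es^2=1$. This includes the example of Boursier and Flammarion (2025a), once $s$ is scaled to unit variance.

The network is $h_\theta(x)=\sum_{j\le m}a_j\sigma(w_j^\top x)$, with $\sigma(t)=\max(t,0)$. It follows the subgradient flow of $\frac1{2n}\sum_k(h_\theta(x_k)-y_k)^2$. We use the same initialization as these authors: independently,
$$a_j(0)\sim\tfrac{\lambda}{\sqrt m}\,\mathcal U(\{-1,1\}),\qquad w_j(0)\sim\tfrac{\lambda}{2\sqrt m}\,\mathcal U(B(0,1)).$$

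**Assumption 1.** For fixed integers $K,K'$, we have $d^3\le n\le d^K$, $\ n/d\le m\le d^{K'}$ and $0<\lambda\le n^{-1/3}$.

This assumption holds throughout. The condition $m\ge n/d$ ensures that there are more parameters than samples. We write
$$\mathcal S_\pm=\{k:\pm s_k>0\},\qquad \mathcal I_\pm=\{j:\pm a_j(0)>0\},\qquad M=|\mathcal I_+|,$$
$$\tilde x_k=\operatorname{sign}(s_k)\,x_k=|s_k|e_1+\sqrt{d-1}\,v_k,\qquad \rho_k=y_k/|s_k| .$$

**The observer.** Let $\theta_\infty$ be the limit of the flow, or $0$ if there is none. The observer sees $\hat\theta=\theta_\infty+\tau\mathbf g$, where $\mathbf g$ is standard Gaussian and $\tau$ models finite precision. Theorems 2 to 4 assume
$$0\le\tau\le\lambda^2/(n\sqrt m).$$
Their decoders know neither $\theta(0)$, nor $\lambda$, nor $\beta^\star$.

### 2.3 Training dynamics

**Neuron dynamics.** Normalize each neuron as $z_j=(\alpha_j,\omega_j)=(a_j,w_j)/a_j(0)$. Then
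$$\dot z_j=B(D_j)z_j,\qquad B(D)=\begin{pmatrix}0&D^\top\\ D&0\end{pmatrix},\qquad D_j\in\frac1n\sum_k\partial\sigma(w_j^\top x_k)\,(y_k-h_\theta(x_k))\,x_k. \tag{1}$$
While $h_\theta$ is small, $D_j$ is nearly a gradient of the early alignment function $G_n(w)=\frac1n\sum_ky_k\sigma(w^\top x_k)$.

**Pairwise invariants.** Consider the Lorentz product
$$[z,z']=\alpha\alpha'-\omega^\top\omega' .$$
By (1), $[z_i,z_j]$ is constant as long as $D_i=D_j$. For $i=j$, this is the usual balancedness property. For neurons with the same activations, it is the conservation law of linear networks (Arora et al., 2018; Du et al., 2018).

**Optimization threshold.** Let $\beta_\pm$ be the OLS estimator on $\mathcal S_\pm$. The next statement is a version of the main theorem of Boursier and Flammarion (2025a). Appendix A includes a proof, because we need finer control of the trajectory.

**Proposition 1.** *W.h.p., the flow is unique and converges. On the support of $x$, we have $h_{\theta_\infty}(x)=\beta_\pm^\top x$ when $\pm s>0$. Any two neurons with the same output sign have the same activations there, and form an angle $O(\lambda)$.*

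## 3 Geometry of the neurons at convergence

Take the observed neurons with positive output weight, and let $\bar z=(\bar\alpha,\bar\omega)$ be their mean. Set $\hat e=\bar\omega/\|\bar\omega\|$ and $\hat u_j=(I-\hat e\hat e^\top)\omega_j$. To each of these neurons we associate an input and a label:
$$\hat V_j=\sqrt{d-1}\,\frac{\hat u_j}{\|\hat u_j\|},\qquad \hat Y_j=2n\left(\frac{[z_j,\bar z]}{[\bar z,\bar z]}-1\right). \tag{2}$$
These formulas are invariant under a common positive scaling of the neurons, so they can be computed from $\hat\theta$ alone. Define the **dual network** on $\mathsf H$ by
$$f(V)=\sum_{k=1}^n\rho_k\,\sigma(-v_k^\top V)^2 ,$$
and let $\mathbb S$ be the sphere of radius $\sqrt{d-1}$ in $\mathsf H$.

**Theorem 2.** *There are i.i.d. uniform points $V_j\in\mathbb S$, independent of the data and of $\mathcal I_+$, such that the following holds w.h.p. For some $c_0\in\mathbb R$ and $c\in\mathsf H$ of size $\tilde O(\sqrt n)$, and for all $j\in\mathcal I_+$,*
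$$\hat V_j=V_j+\tilde O(d^{-1/2}),\qquad \hat Y_j=c_0+c^\top V_j+f(V_j)+\tilde O\big(\sqrt{n/d}\big).$$

The typical size of $f(V_j)$ is $\sqrt n$, so the error term is of lower order. Up to an affine term, the trained neurons thus form a nearly noiseless dataset labeled by $f$. This holds however small $\lambda$ is.

## 4 Memorization thresholds

Let $\mathrm{He}_r$ denote the monic Hermite polynomials. Set $q=2K+2$ and $p=2q+1$. For $N\sim\mathcal N(0,1)$, Gaussian integration by parts gives
$$\kappa:=\mathbb E[\sigma(-N)^2\mathrm{He}_p(N)]=-\sqrt{2/\pi}\;\mathrm{He}_{p-3}(0)\neq0 .$$
The observer draws independent chi variables $\chi_j$ with $d-1$ degrees of freedom, sets $\hat U_j=\chi_j\hat V_j/\sqrt{d-1}$, and forms the readout
$$\hat y(x)=\frac{\hat e^\top x}{\kappa M}\sum_{j\in\mathcal I_+}\hat Y_j\,\mathrm{He}_p\!\left(\frac{x^\top\hat U_j}{\sqrt{d-1}}\right).$$
Like a forward pass, evaluating $\hat y$ costs $O(md)$ operations.

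**Theorem 3 (Labels).** *Let $m\ge n$, and let $x_{n+1},\dots,x_{2n}$ be fresh inputs. W.h.p.,*
$$\frac1n\sum_{k\le n}\big(\hat y(x_k)-y_k\big)^2+\frac1n\sum_{k>n}\hat y(x_k)^2=\tilde O\Big(\frac1d+\frac nm\Big).$$

So the weights contain a function that fits the label noise, although $h_{\theta_\infty}$ does not fit it.

A *membership test* receives $\hat\theta$ and one sample, which is either fresh or drawn uniformly from the training set. Its *advantage* is the difference between its two acceptance probabilities. The labels have a bounded density. Hence, for $m\ge n\log^Cd$, the test $|\hat y(x)|>1/\log d$ has advantage $1-o(1)$.

With more neurons, no candidate input is needed.

**Theorem 4 (Inputs).**

1. *There is a decoder mapping $\hat\theta$ to unit vectors $\hat x_1,\dots,\hat x_n$ such that, w.h.p. and after reordering,*
$$\frac1n\sum_ky_k^2\,\sin^2\angle(x_k,\hat x_k)=\tilde O\Big(\frac1d+\frac{nd}m\Big).$$
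*In particular, if $m\ge nd\log^Cd$, then $\sin\angle(x_k,\hat x_k)=o(1)$ for all but $o(n)$ indices.*
2. *If $m\ge d^{p+1}$, a randomized polynomial-time decoder achieves this last conclusion.*

The widths $n$ and $nd$ are optimal up to logarithmic factors, at every polynomial precision.

**Theorem 5 (Lower bounds).** *Suppose that $\lambda,\tau\ge d^{-K''}$ for a fixed $K''$. There is a constant $C$ such that the following holds.*

1. *If $m\le n/\log^Cd$, every membership test has advantage $o(1)$.*
2. *If $m\le nd/\log^Cd$, consider any decoder returning $n$ unit vectors, and any fixed $c>0$. W.h.p., fewer than $cn$ training inputs have an absolute cosine of at least $c$ with some returned vector.*

### 4.1 Sketch of the proofs

At the population level, every neuron is driven by the same vector $e_1/2$, and all Lorentz products are conserved. With finite data, this conservation is broken for a short time. A neuron starting at $u\in\mathsf H$ moves approximately along the line $u+te_1$. It stays on the wrong side of sample $k$ until $t=\sigma(-\tilde x_k^\top u)/|s_k|$. During that time, sample $k$ changes the neuron's Lorentz product with the center of the bundle, at a rate proportional to $y_k\sigma(-\tilde x_k^\top u)/n$. The product of the duration and the rate is the $k$-th unit of $f$.

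Once the neurons share their activations, their Lorentz products never change again. The rest of training leaves the transverse components $\hat u_j$ nearly fixed. This gives Theorem 2.

Theorems 3 and 4 extract the degree $p$ Hermite component of $f$, which is the tensor $\sum_k\rho_kv_k^{\otimes p}$. This device is standard for learning shallow networks (Janzamin et al., 2015). Wang et al. (2023) use it to recover data from a gradient at known weights.

For Theorem 5, counting the bits in the weights would lose a factor $d$. We show instead that early alignment distorts the volume of the hidden weights by at most $e^{\tilde O(m)}$, although each neuron crosses about $n/2$ hyperplanes. The unknown initialization then masks all but $\tilde O(1)$ bits per neuron.

### 4.2 Discussion

**Stationarity does not identify the data.** By Proposition 1, $\theta_\infty$ is stationary for every dataset in the support that has the same two OLS estimators. Any fresh sample becomes such a dataset after a linear shift of its labels on each half. The information in Theorem 2 comes from the training trajectory.

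**Weights and predictor.** At polynomial precision, the predictor on the support carries $\tilde O(d)$ bits. By the argument of Appendix D.2, it gives no membership advantage. The optimization threshold therefore removes memorization from the predictor, while the width decides what remains in the weights.

Other works have found memory in directions that do not affect the loss. Tsikouras et al. (2026) show that neuron masses remember the initialization. Ger and Barak (2026) show that low-rank recurrent networks can record their training history when a conservation law is broken. Here the record is the training set itself.

**Limitations and generality.** We treat gradient flow on one high-dimensional data model, and we report no experiments. The decoders rely on all output weights having the same initial magnitude, and the thresholds may differ for other schemes. The decoder of Theorem 4 that works near $m=nd$ is not efficient. Finally, decreasing $\lambda$ raises the required precision, which is $O(\log(d/\lambda))$ bits per weight.

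## 5 Conclusion

A wide network can converge to least squares and still store its training set. Early alignment writes the samples into the Lorentz products of the neurons, and conservation laws keep them there. The labels become readable at width $n$ and the inputs at width $nd$. Efficient reconstruction near the second threshold remains open.

# Appendix

## A Proof of Proposition 1 and Theorem 2

### A.1 Notations and concentration

Let $\varepsilon=\sqrt{d/n}$ and $\delta=1/\sqrt{nd}=\varepsilon/d$. Assumption 1 gives
$$\max(\varepsilon,\lambda)\le1/d,\qquad \max(\varepsilon^2,\lambda^2)\le\delta .$$
Write $\omega_j(0)=\gamma_je_1+u_j$ with $u_j\in\mathsf H$. Bars denote averages over $\mathcal I_+$. Set
$$\Sigma_+=\frac1n\sum_{k\in\mathcal S_+}x_kx_k^\top,\qquad D_+=\frac1n\sum_{k\in\mathcal S_+}y_kx_k=\Sigma_+\beta_+,\qquad \xi_+=D_+-\frac{e_1}2,$$
$$R(w)=G_n(w)-\tfrac12e_1^\top w=\xi_+^\top w+\frac1n\sum_ky_k\,\sigma(-\tilde x_k^\top w). \tag{3}$$
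A *cut* is a set of the form $\{k:\tilde x_k^\top w<0\}$.

**Lemma 1.** *The following statements hold w.h.p.*

1. *Any $d$ inputs are linearly independent, $|y_k|\le\log d$, and $|v_k^\top v_l|\le d^{-1/2}\log d$ for $k\ne l$.*
2. *$\Sigma_+=I/2+\tilde O(\varepsilon)$, $\ \frac1n\sum_kx_kx_k^\top=O(1)$, $\ \xi_+=\tilde O(\varepsilon)$ and $e_1^\top\xi_+=\tilde O(n^{-1/2})$.*
3. *For every $\mathcal A\subset[n]$, $\ \sum_{k\in\mathcal A}x_kx_k^\top=\tilde O(d+|\mathcal A|)$.*
4. *For every cut $\mathcal A$, both $\frac1n\sum_{k\in\mathcal A}y_k\tilde x_k$ and $\frac1n\sum_{k\in\mathcal A}\rho_k\tilde x_k\tilde x_k^\top$ are $\tilde O(\varepsilon)$.*
5. *$M\ge m/3$, $\ \bar u=\tilde O(\varepsilon)$ and $\bar\gamma=\tilde O(n^{-1/2})$. For all $j,k$, we have $\gamma_j=\tilde O(d^{-1/2})$, $\ \|u_j\|=\frac12+\tilde O(1/d)$ and $|x_k^\top u_j|\le\log d$.*
6. *For all $j$, $\ \xi_+^\top u_j=\tilde O(n^{-1/2})$, and $R$ is $\tilde O(n^{-1/2})$-Lipschitz on the line $u_j+\mathbb Re_1$.*

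*Proof.* The vector $x$ is isotropic, is $O(1)$-sub-Gaussian, and gives no mass to any linear hyperplane. Items 1, 2 and 5 are therefore standard, using $m\ge n/d$ for the averages. Item 3 is the norm bound for sub-Gaussian matrices, with a union bound over the at most $n^r$ sets of each size $r$.

For item 4, condition on the $\tilde x_k$. The $y_k$ are then independent, symmetric and $O(1)$-sub-Gaussian. For a unit vector $v$, item 3 shows that the $r$-th largest value of $(x_k^\top v)^2$ is $\tilde O(1+d/r)$. Hence $\sum_k(x_k^\top v)^2$ and $\sum_k(x_k^\top v)^4$ are both $\tilde O(n+d^2)=\tilde O(n)$. Apply Hoeffding's inequality, with a union bound over the at most $(n+1)^d$ cuts and over a $\frac14$-net of the sphere.

In item 6, the first bound holds because $u_j$ is rotation invariant in $\mathsf H$ and independent of $\xi_+$. The slopes of $R$ along the line are $e_1^\top\xi_+-\frac1n\sum_{k\in\mathcal A}y_k|s_k|$, for at most $n+1$ sets $\mathcal A$ determined by $u_j$ and the $\tilde x_k$. Hoeffding's inequality applies again. ∎

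The reflection $(a,w,x,y)\mapsto-(a,w,x,y)$ preserves the flow and all distributions. It fixes $z_j$ and $\tilde x_k$, and exchanges $\mathcal I_+$ with $\mathcal I_-$. Let $\mathcal G$ be the event that Lemma 1 holds for both the problem and its reflection. On $\mathcal G$, statements about $\mathcal I_+$ transfer to $\mathcal I_-$.

If $w\ne0$, the inputs orthogonal to $w$ are linearly independent. So every set between $\{k:\tilde x_k^\top w<0\}$ and $\{k:\tilde x_k^\top w\le0\}$ is a cut. By items 2 and 4 and convexity, every element of $\frac1n\sum_k\partial\sigma(w^\top x_k)y_kx_k$ equals $e_1/2+\tilde O(\varepsilon)$. In particular, $R$ is $\tilde O(\varepsilon)$-Lipschitz.

### A.2 Phase 1: early alignment

Write $\mathrm{sh}=\sinh(t/2)$ and $\mathrm{ch}=\cosh(t/2)$. Define $T$ by $\sinh(T/2)=L:=\log^2d$, so that $e^{O(T)}=\tilde O(1)$.

**Lemma 2.** *Assume items 1 to 4. Consider any initial point with $|\alpha_j(0)-1|<0.01$, $\|\omega_j(0)\|<\frac34$ and $\|u_j\|>\frac18$ for all $j$. On $[0,T]$, the flow is unique, the contribution of $h_\theta$ to $D_j$ is $\tilde O(\lambda^2)$, and*
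$$\|\theta\|=\tilde O(\lambda),\qquad D_j=\tfrac{e_1}2+\tilde O(\varepsilon),\qquad z_j(t)=e^{tB(e_1/2)}z_j(0)+\tilde O(\varepsilon),\qquad \tfrac{d}{dt}\tilde x_k^\top\omega_j\ge\tfrac1{25}.$$

*Proof.* We have $|h_\theta(x)|\le\sum_j|a_j||w_j^\top x|$. By item 2, the empirical $L^2$ norm of $h_\theta$ is thus $O(\|\theta\|^2)$, and so is its contribution to $D_j$.

As long as $\|\theta\|\le1$ and no $w_j$ vanishes, it follows that $D_j=O(1)$. Then $z_j=\tilde O(1)$, $\|\theta\|=\tilde O(\lambda)$ and $D_j=e_1/2+\tilde O(\varepsilon)$. Grönwall's inequality gives the formula for $z_j$. The component of $\omega_j$ in $\mathsf H$ stays near $u_j$, so neither condition fails before $T$.

Finally, $\alpha_j\ge\frac15$ and $\tilde x_k^\top D_j=|s_k|/2+\tilde O(d^{-1/2})\ge\frac15$. Each preactivation therefore vanishes at most once, and its sign just afterwards is determined. The flow is a uniquely determined finite concatenation of smooth arcs. ∎

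For our initialization, Lemma 2 gives on $\mathcal G$
$$\omega_j(t)=u_j+(\mathrm{sh}+\gamma_j\mathrm{ch})e_1+\tilde O(\varepsilon). \tag{4}$$
In particular, $\tilde x_k^\top\omega_j(T)>0$ for all $j,k$. The next lemma identifies what this phase records.

**Lemma 3.** *On $\mathcal G$, there are $c_0'=\tilde O(n^{-1/2})$ and $c'\in\mathsf H$ with $c'=\tilde O(\varepsilon)$ such that, at time $T$ and for all $j\in\mathcal I_+$,*
$$\frac{[z_j,\bar z]}{[\bar z,\bar z]}-1=c_0'+c'^\top u_j+\frac{2(d-1)}nf(u_j)+\tilde O(\delta).$$

*Proof.* We drop the index $j$. The vector $e^{-tB(e_1/2)}z$ has coordinates $(Q,\Gamma,\omega^\perp)$, where $\omega^\perp$ is the component of $\omega$ in $\mathsf H$ and
$$Q=\mathrm{ch}\,\alpha-\mathrm{sh}\,e_1^\top\omega,\qquad \Gamma=\mathrm{ch}\,e_1^\top\omega-\mathrm{sh}\,\alpha .$$
With $\xi=D-e_1/2$, equation (1) gives
$$\dot Q=\mathrm{ch}\,\omega^\top\xi-\mathrm{sh}\,\alpha\,e_1^\top\xi,\qquad \dot\Gamma=\mathrm{ch}\,\alpha\,e_1^\top\xi-\mathrm{sh}\,\omega^\top\xi .$$

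Let $R_t=R(\omega(t))$. Except at finitely many times, $\xi=\nabla R(\omega)+\tilde O(\lambda^2)$. Homogeneity of $R$ gives $\omega^\top\xi=R_t+\tilde O(\delta)$. The chain rule gives
$$\dot R_t=\alpha\nabla R^\top(e_1/2+\xi)=\tfrac12\alpha\,e_1^\top\xi+\tilde O(\delta).$$
Substituting these identities and integrating by parts, we obtain
$$Q(T)-1=2\int_0^T\mathrm{ch}\,R_t\,dt-2LR_T+\tilde O(\delta), \tag{5}$$
$$\Gamma(T)-\gamma=2\cosh(T/2)R_T-2R_0-2\int_0^T\mathrm{sh}\,R_t\,dt+\tilde O(\delta).$$

By (4) and the two Lipschitz bounds on $R$,
$$R_t=R(u+\mathrm{sh}\,e_1)+\tilde O\big(\varepsilon^2+|\gamma|n^{-1/2}\big)=R(u+\mathrm{sh}\,e_1)+\tilde O(\delta).$$
The sum in (3) vanishes at $u+Le_1$, by item 5. Items 2 and 6 then give $R_t=\tilde O(n^{-1/2})$ on $[0,T]$. Hence $Q(T)-1$ and $\Gamma(T)-\gamma$ are $\tilde O(n^{-1/2})$.

Now insert (3) into (5), and change variables to $r=\mathrm{sh}$:
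$$\begin{aligned}Q(T)-1&=4\int_0^LR(u+re_1)\,dr-2LR(u+Le_1)+\tilde O(\delta)\\&=2L\,\xi_+^\top u+\frac2n\sum_k\frac{y_k}{|s_k|}\sigma(-\tilde x_k^\top u)^2+\tilde O(\delta).\end{aligned}$$
The middle term equals $\frac{2(d-1)}nf(u)$.

The matrix $e^{-TB(e_1/2)}$ preserves Lorentz products. So at time $T$,
$$[z_j,\bar z]=Q_j\bar Q-\Gamma_j\bar\Gamma-(\omega_j^{\perp})^\top\bar\omega^\perp .$$
Here $\Gamma_j=\tilde O(d^{-1/2})$, $\bar\Gamma=\tilde O(n^{-1/2})$ and $\bar\omega^\perp=\tilde O(\varepsilon)$. It follows that $[\bar z,\bar z]=\bar Q^2+\tilde O(\delta)$ and
$$\frac{[z_j,\bar z]}{[\bar z,\bar z]}-1=Q_j-\bar Q-u_j^\top\bar\omega^\perp+\tilde O(\delta).$$
Take $c_0'=1-\bar Q$ and $c'=2L\xi_+-\bar\omega^\perp$. ∎

### A.3 Phase 2: growth and convergence

As in Boursier and Flammarion (2025a), we freeze the activations from time $T$ on, and check afterwards that they do not change. The positive neurons then solve
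$$\dot z_j=B(D)z_j,\qquad D=\Sigma_+(\beta_+-\beta),\qquad \beta=\sum_{j\in\mathcal I_+}a_jw_j. \tag{6}$$
This is the gradient flow of $\mathcal L=\frac12(\beta-\beta_+)^\top\Sigma_+(\beta-\beta_+)$. In particular, it exists for all times and $\beta=O(1)$.

**Lemma 4.** *On $\mathcal G$, the solution of (6) converges, with $\beta\to\beta_+$ and $\alpha_j(\infty)=\Theta(1/\lambda)$. Moreover $\int_T^\infty\|D\|\,dt=O(\log(1/\lambda))$, and for all $t\ge T$,*
$$\hat e=e_1+\tilde O(1/d),\qquad \hat u_j=u_j+\tilde O(1/d),\qquad \tilde x_k^\top\omega_j>0 .$$

*Proof.* **Shape of the bundle.** All products $[z_i,z_j]$ are constant. By Lemma 2, they equal $1-\omega_i(0)^\top\omega_j(0)+o(1)\in[\frac12,2]$. In particular, $\alpha_j>\|\omega_j\|$ at all times.

Set $b=\bar\omega/\bar\alpha$, $r_j=\alpha_j/\bar\alpha$ and $\nu_j=\omega_j-\alpha_jb$. Since $z_j-r_j\bar z=(0,\nu_j)$,
$$0\le\|\nu_j\|^2=2r_j[z_j,\bar z]-r_j^2[\bar z,\bar z]-[z_j,z_j]\le4r_j-\tfrac12r_j^2-\tfrac12 .$$
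Thus $r_j\in[\frac18,8]$ and $\|\nu_j\|\le3$. With $A=\sum_{j\in\mathcal I_+}a_j^2$, we deduce
$$A=\Theta(\lambda^2\bar\alpha^2),\qquad \beta=Ab+O(\lambda\sqrt A),\qquad 0\le1-\|b\|^2\le2/\bar\alpha^2 .$$

**Growth.** We have $\bar\alpha(T)=(1+o(1))L$. As long as $\bar\alpha\ge L/2$, the last display gives $\|b\|=1-o(1)$, $A=O(1)$ and
$$D=D_+-\tfrac A2b+\tilde O(\sqrt A/d).$$
Let $\phi$ be the angle between $\hat e$ and $D_+$. Since $\dot{\hat e}=(I-\hat e\hat e^\top)D/\|b\|$, for almost every $t$,
$$\dot\phi\le-\tfrac13\sin\phi+\tilde O(\sqrt A/d),\qquad \|\dot{\hat e}\|\le\sin\phi+\tilde O(\sqrt A/d). \tag{7}$$
As $\phi(T)=\tilde O(\varepsilon)$, the angle $\phi$ remains $\tilde O(1/d)$. Therefore
$$\dot{\bar\alpha}/\bar\alpha=b^\top D=\tfrac{1-A}2+o(1).$$
This rate is at least $\frac15$ when $A\le\frac12$. When $A\ge\frac12$, we have $\bar\alpha=\Omega(1/\lambda)\gg L$. So $\bar\alpha$ never falls to $L/2$. Moreover, $A$ first reaches $\frac12$ at a time $T_2=T+O(\log(1/\lambda))$, and exponential growth gives $\int_T^{T_2}\sqrt A\,dt=O(1)$.

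**Convergence.** We have $\beta(T_2)=e_1/2+o(1)$ and $\beta_+=e_1+o(1)$. Since $\mathcal L$ decreases and $\Sigma_+=I/2+o(1)$, we get $A\ge\|\beta\|\ge\frac13$ after $T_2$. Then
$$\dot{\mathcal L}=-D^\top\Big(AI+\sum_{j\in\mathcal I_+}w_jw_j^\top\Big)D\le-\tfrac13\|D\|^2 ,$$
so $\|D\|=O(e^{-(t-T_2)/7})$. This proves the convergence claims and the bound on $\int\|D\|$.

**Transverse components.** Integrate (7) up to time $T_2+\log^2d$, and use the decay of $D$ afterwards. This gives $\int_T^\infty\|\dot{\hat e}\|\,dt=\tilde O(1/d)$.

A direct computation shows that $\dot\nu_j=-(\nu_j^\top D)b$, which is parallel to $\hat e$. Since $\hat u_j=(I-\hat e\hat e^\top)\nu_j$, we get $\|\dot{\hat u}_j\|\le6\|\dot{\hat e}\|$. With (4), this proves the estimates on $\hat e$ and $\hat u_j$. Finally, $\alpha_j\ge L/16$, so
$$\tilde x_k^\top\omega_j=\tilde x_k^\top\hat u_j+(\tilde x_k^\top\hat e)(\hat e^\top\omega_j)\ge-\log d-o(1)+\big(\tfrac12-o(1)\big)\big(\alpha_j\|b\|-3\big)>0 .\qquad∎$$

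*Proof of Proposition 1.* By Lemma 4 and its reflection, the frozen system stays in the open region where it coincides with the smooth training flow. It is therefore the unique solution. At the limit, $\hat e^\top\omega_j=\Theta(1/\lambda)=\Omega(d)$ and $\|\hat u_j\|\le1$. This gives the bound on angles. It also gives $\operatorname{sign}(s)\,x^\top\omega_j>0$ on the whole support, where $\|x\|\le\sqrt{d+3}$. The formula for $h_{\theta_\infty}$ follows. ∎

*Proof of Theorem 2.* The Lorentz products at the limit are those of Lemma 3. W.h.p., the observation noise moves each $z_j$ by $O(\tau\sqrt{dm}/\lambda)=O(\lambda\delta)$. Since $\|z_j\|=\Theta(1/\lambda)$, it changes $\hat e$, the $\hat u_j$ and the Lorentz products by $O(\delta)$. It changes no output sign.

Set $V_j=\sqrt{d-1}\,u_j/\|u_j\|$. Lemma 4 gives the estimate on $\hat V_j$. By item 5, $2\sqrt{d-1}\,u_j=(1+\tilde O(1/d))V_j$. Also, by Hoeffding's inequality in the $\rho_k$, w.h.p.
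$$\max_j|f(V_j)|=\tilde O(\sqrt n). \tag{8}$$
Multiply Lemma 3 by $2n$, and take $c_0=2nc_0'$ and $c=nc'/\sqrt{d-1}$. ∎

## B Proof of Theorem 3

Write $g^\star(V)=c_0+c^\top V+f(V)$. The vectors $U_j=\chi_jV_j/\sqrt{d-1}$ are i.i.d. standard Gaussians on $\mathsf H$, independent of the data. W.h.p., $\chi_j/\sqrt{d-1}=1+\tilde O(d^{-1/2})$ for all $j$, and $\frac1M\sum_jV_jV_j^\top=O(1)$. Theorem 2, (8) and homogeneity then give
$$\hat U_j=U_j+\tilde O(d^{-1/2}),\qquad \frac1M\sum_j\big(\hat Y_j-g^\star(U_j)\big)^2=\tilde O(n/d),\qquad \frac1M\sum_j\hat Y_j^2=\tilde O(n). \tag{9}$$

Set $\rho_k=0$ for the fresh inputs. W.h.p., the bound $|v_k^\top v_l|\le d^{-1/2}\log d$ holds for all $2n$ vectors. Gershgorin's theorem gives
$$\big((v_k^\top v_l)^r\big)_{k,l}=I+\tilde O(1/d)\qquad\text{for }q\le r\le p. \tag{10}$$

We use Rudelson's inequality (Vershynin, 2012, Theorem 5.48). For i.i.d. vectors $\varphi_j$ with $\Sigma=\mathbb E\varphi_j\varphi_j^\top$, it states that
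$$\mathbb E\Big\|\frac1M\sum_j\varphi_j\varphi_j^\top-\Sigma\Big\|\le\max\big(\|\Sigma\|^{1/2}\vartheta,\vartheta^2\big),\qquad \vartheta^2=\frac{C\log M}M\,\mathbb E\max_j\|\varphi_j\|^2. \tag{11}$$
Apply it conditionally on the data to
$$\varphi_j=\Big(1,\ U_j,\ f(U_j)/\sqrt n,\ \big(\mathrm{He}_r(v_k^\top U_j)\big)_{k\le2n,\ q\le r\le p}\Big).$$

Given the $v_k$, the $\rho_k$ are independent and centered, so $\mathbb E_Uf(U)^2=\tilde O(n)$ w.h.p. The diagonal block of $\Sigma$ of degree $r$ is $r!$ times the matrix (10). Hence $\Sigma=\tilde O(1)$. Since $|f(U)|\le\sum_k|\rho_k|(v_k^\top U)^2$, we also have $\mathbb E\max_j\|\varphi_j\|^2=\tilde O(n)$. By Markov's inequality, the deviation in (11) is $\tilde O(\sqrt{n/m})$ w.h.p.

Let $H^{(r)}$ be the $2n\times M$ matrix with entries $\mathrm{He}_r(v_k^\top U_j)$. We have just shown that $H^{(r)}=\tilde O(\sqrt m)$ for $q\le r\le p$. Moreover, $g^\star(U_j)$ is a linear form in $\varphi_j$ of norm $\tilde O(\sqrt n)$. The function $\mathrm{He}_p(v_k^\top U)$ is orthogonal to affine functions, and its inner product with $f$ is $\kappa\sum_l\rho_l(v_k^\top v_l)^p$. With (9) and (10), this yields
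$$\frac1MH^{(p)}\hat Y=\kappa\rho+\tilde O\big(\sqrt{n/d}+n/\sqrt m\big). \tag{12}$$

It remains to replace $H^{(p)}$ by the matrix $\hat H$ with entries $\mathrm{He}_p(\tilde x_k^\top\hat U_j/\sqrt{d-1})$. Let $\Delta_{kj}=\tilde x_k^\top(\hat U_j-U_j)/\sqrt{d-1}$. With $\circ$ the entrywise product, the addition formula for Hermite polynomials reads
$$\hat H-H^{(p)}=\sum_{i=1}^p\binom pi\,H^{(p-i)}\circ\Delta^{\circ i}.$$
By Schur's bound, entrywise multiplication by a matrix $(\mathsf a_k^\top\mathsf b_j)_{k,j}$ multiplies operator norms by at most $\max_k\|\mathsf a_k\|\max_j\|\mathsf b_j\|$. For $\Delta$, this factor is $\tilde O(d^{-1/2})$.

For $i\le K$, we have $p-i\ge q$, so the $i$-th term is $\tilde O(\sqrt{m/d})$. For $i>K$, the crude bound $\|H^{(p-i)}\|_F=\tilde O(\sqrt{nm})$ and $n\le d^K$ give the same estimate. By (9), equation (12) therefore also holds for $\hat H$.

Finally, $p$ is odd, so $\hat y(x_k)=(\hat e^\top\tilde x_k)(\hat H\hat Y)_k/(\kappa M)$. Since $\hat e^\top\tilde x_k=|s_k|+\tilde O(d^{-1/2})$, the theorem follows. ∎

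## C Proof of Theorem 4

Both decoders work in $\hat e^\perp$ and are rotation equivariant. A rotation $I+\tilde O(1/d)$ maps $\hat e^\perp$ to $\mathsf H$, and it preserves the estimates of Theorem 2 and (9). We may thus analyze the decoders in $\mathsf H$. The angle between $\tilde x_k$ and $v_k$ is $O(d^{-1/2})$, so it suffices to recover $\pm v_k$. Let $\mathbf T=\sum_k\rho_kv_k^{\otimes p}$.

### C.1 Optimal width

Let $\ell$ be a large enough power of $\log d$. Let $\mathcal C$ be the class of functions
$$g(V)=b_0+b^\top V+\sum_{l\le n}\rho_l'\,\sigma(-v_l'^\top V)^2$$
that are $\ell\sqrt n$-Lipschitz on $\mathbb S$, and whose parameters satisfy
$$|b_0|,\|b\|\le\ell\sqrt n,\qquad |\rho'_l|\le\ell,\qquad \|v_l'\|=1,\qquad |v_k'^\top v_l'|\le d^{-1/2}\log d\quad(k\ne l).$$
The decoder picks any $g\in\mathcal C$ with $\max_j|g(\hat V_j)-\hat Y_j|\le\ell^2\sqrt{n/d}$, and returns its vectors $v_l'$.

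**The decoder is well defined.** We have $\nabla f(V)=2\sum_{k:\,v_k^\top V<0}\rho_kv_kv_k^\top V$. By item 4 of Lemma 1, its norm is $\tilde O(\sqrt{n/d})\|V\|$. So $g^\star\in\mathcal C$, and $g^\star$ is an admissible choice by Theorem 2.

**From samples to functions.** Let $\Delta=g-g^\star$. By Theorem 2 and the Lipschitz bound, $|\Delta(V_j)|\le t_0$ for all $j$, where $t_0=\tilde O(\sqrt{n/d})$ is deterministic.

Given the data, $\Delta$ lies in a fixed class with $O(nd)$ polynomially bounded parameters. This class has a $1$-net of size $e^{\tilde O(nd)}$ for the supremum norm on $\mathbb S$. If an element of the net exceeds $t_0+1$ in absolute value on a set of measure $\mu$, all the $V_j$ miss this set with probability at most $e^{-\mu M}$. By a union bound, w.h.p.,
$$\mathbb P_V\big(|\Delta(V)|>t_0+2\big)\le\mu_0=\tilde O(nd/m).$$

If $\mu_0\ge\frac14$, the claimed bound is trivial. Otherwise, the median of $\Delta$ is at most $t_0+2$ in absolute value. By concentration on the sphere, $\Delta$ is sub-Gaussian around its median, at scale $O(\ell\sqrt n)$. Truncating at level $\ell\sqrt n\log d$ gives
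$$\mathbb E\Delta(V)^2=\tilde O(n/d+n\mu_0).$$

The same bound holds with a standard Gaussian $U$ in place of $V$. Indeed, $\Delta$ is a sum of three homogeneous functions, each of norm $\tilde O(\sqrt n)$ in $L^2(\mathbb S)$. Randomizing the radius thus changes it by $\tilde O(\sqrt{n/d})$ in $L^2$. Let $\mathbf T'=\sum_l\rho_l'v_l'^{\otimes p}$. Projecting on the Hermite polynomials of degree $p$, we get
$$\frac{\kappa^2}{p!}\|\mathbf T-\mathbf T'\|^2\le\mathbb E\Delta(U)^2=\tilde O(n/d+n\mu_0). \tag{13}$$

**From tensors to vectors.** Both families satisfy (10), with an error $\iota=\tilde O(1/d)$. By Bessel's inequality for their $q$-th tensor powers, the matrix $\big((v_k^\top v_l')^{2q}\big)_{k,l}$ has row and column sums at most $1+\iota$. It is therefore dominated entrywise by $1+\iota$ times a doubly stochastic matrix. By Birkhoff's theorem, after reordering the $v_l'$,
$$2\langle\mathbf T,\mathbf T'\rangle\le2(1+\iota)\sum_k|\rho_k\rho_k'\,v_k^\top v_k'|\le(1+\iota)\sum_k\big(\rho_k^2(v_k^\top v_k')^2+\rho_k'^2\big).$$
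Also, $\|\mathbf T\|^2\ge(1-\iota)\|\rho\|^2$ and $\|\mathbf T'\|^2\ge(1-\iota)\|\rho'\|^2$. Hence
$$\sum_k\rho_k^2\big(1-(v_k^\top v_k')^2\big)\le\|\mathbf T-\mathbf T'\|^2+\tilde O(n/d).$$
With (13) and $|y_k|\le2|\rho_k|$, this proves the first bound. Its consequence follows because, w.h.p., only $o(n)$ labels satisfy $|y_k|\le1/\log d$. ∎

### C.2 Polynomial time

**Estimating the tensor.** Let $\mathbf{He}_r(U)$ be the symmetric Hermite tensor on $\mathsf H$, characterized by $\langle\mathbf{He}_r(U),v^{\otimes r}\rangle=\mathrm{He}_r(v^\top U)$ for unit $v$. Set
$$\hat{\mathbf T}=\frac1{\kappa M}\sum_j\hat Y_j\,\mathbf{He}_p(\hat U_j).$$
Apply (11) to $\varphi_j=\big(f(U_j)/\sqrt n,(\mathbf{He}_r(U_j))_{0\le r\le p}\big)$. Here $\Sigma=\tilde O(1)$ and $\vartheta^2=\tilde O(d^p/m)=\tilde O(1/d)$. W.h.p., we obtain
$$\frac1M\sum_jg^\star(U_j)\mathbf{He}_p(U_j)=\kappa\mathbf T+\tilde O(\sqrt{n/d}),$$
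and, for all $r\le p$ and all tensors $\Xi_j$,
$$\Big\|\frac1M\sum_j\mathbf{He}_r(U_j)\otimes\Xi_j\Big\|^2=\tilde O\Big(\frac1M\sum_j\|\Xi_j\|^2\Big).$$
Expand
$$\mathbf{He}_p(\hat U_j)=\sum_i\binom pi\mathrm{Sym}\big(\mathbf{He}_{p-i}(U_j)\otimes(\hat U_j-U_j)^{\otimes i}\big).$$
Use the previous bound with $\Xi_j=\hat Y_j-g^\star(U_j)$, and with $\Xi_j=\hat Y_j(\hat U_j-U_j)^{\otimes i}$ for $i\ge1$. By (9), this gives $\hat{\mathbf T}=\mathbf T+\tilde O(\sqrt{n/d})$.

**The algorithm.** We combine random contractions, which are classical in tensor decomposition (see Ma et al., 2016), with hyperplane hashing (Charikar, 2002). View $\hat{\mathbf T}$ as $d-1$ symmetric matrices $\hat T_i$ acting on $\mathsf H^{\otimes q}$.

1. Compute the projector $\Pi$ on the top $n$ left singular vectors of $[\hat T_1\cdots\hat T_{d-1}]$.
2. Draw $J=\lceil5\log n\rceil$ standard Gaussian vectors $g_l\in\mathsf H$. Let $P_l^+$ and $P_l^-$ be the spectral projectors of $\sum_ig_{l,i}\hat T_i$ on $[0,\infty)$ and $(-\infty,0)$.
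3. Among the matrices $F_{\mathsf s}=P_J^{\mathsf s_J}\cdots P_1^{\mathsf s_1}\Pi$, for $\mathsf s\in\{\pm\}^J$, keep the $n$ with the largest Frobenius norms.
4. For each of them, reshape its top left singular vector as a $(d-1)\times(d-1)^{q-1}$ matrix. Return the top left singular vector of that matrix.

All the sizes involved are polynomial in $d$.

**Analysis.** By (10), symmetric orthonormalization of the $v_k^{\otimes q}$ gives orthonormal vectors $\psi_k=v_k^{\otimes q}+\tilde O(1/d)$. Replacing the two tensor factors one at a time, and using (10) again, we get
$$\hat T_i=\sum_k\rho_kv_{k,i}\,\psi_k\psi_k^\top+E_i,\qquad \sum_i\|E_i\|_F^2=\tilde O(n/d).$$
By the Eckart–Young theorem, $\sum_k\rho_k^2\|(I-\Pi)\psi_k\|^2\le4\sum_i\|E_i\|_F^2$. So all but $o(n)$ indices satisfy
$$|\rho_k|\ge d^{-1/8},\qquad \sum_i\|E_i\psi_k\|^2\le d^{-2/3},\qquad \Pi\psi_k=\psi_k+o(1).$$

Fix such an index, and let $\mathsf s(k)_l=\operatorname{sign}(\rho_kg_l^\top v_k)$. With probability $1-o(1)$, for every $l\le J$,
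$$|g_l^\top v_k|\ge\log^{-2}d,\qquad \Big\|\sum_ig_{l,i}E_i\psi_k\Big\|\le d^{-1/3}\log d .$$
The spectral theorem then gives
$$\big\|(I-P_l^{\mathsf s(k)_l})\psi_k\big\|\le\frac{\|\sum_ig_{l,i}E_i\psi_k\|}{|\rho_k\,g_l^\top v_k|}=\tilde O(d^{-5/24}).$$
Summing over $l$ shows that $F_{\mathsf s(k)}\psi_k=\psi_k+o(1)$. By Markov's inequality, this holds w.h.p. for all but $o(n)$ indices.

The $v_k$ are nearly orthogonal, so two strings $\mathsf s(k)$ agree with probability at most $0.6^J=o(n^{-2})$. W.h.p., they are thus all distinct.

Now $\sum_{\mathsf s}\|F_{\mathsf s}\|_F^2=\|\Pi\|_F^2=n$, and the terms $\|F_{\mathsf s(k)}\psi_k\|^2$ already account for $n-o(n)$. Hence $\|F_{\mathsf s(k)}-\psi_k\psi_k^\top\|_F=o(1)$ for all but $o(n)$ indices, and only $o(n)$ other matrices have Frobenius norm above $\frac12$. Step 3 therefore keeps all but $o(n)$ of the former. For each of them, step 4 returns $\pm v_k+o(1)$. ∎

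## D Proof of Theorem 5

### D.1 Volume distortion during early alignment

Fix the output signs. Fix also data that satisfy items 1 to 4 of Lemma 1, together with their reflection. Take $\alpha_j(0)=1$. Let $\Phi$ map $(\omega_j(0))_{j\le m}$ to $W=(\omega_j(T))_{j\le m}$, on the open set $\Omega$ where all $\|\omega_j(0)\|<\frac34$ and $\|u_j\|>\frac18$. Let $\Omega'\subset\Omega$ be the set where all $\|\omega_j(0)\|\le\frac12$ and $\|u_j\|\ge\frac14$.

**Lemma 5.** *The map $\Phi$ is locally Lipschitz, it is injective on $\Omega'$, and $|\det\nabla\Phi|\ge e^{-\tilde O(m)}$ almost everywhere.*

*Proof.* **Linearization.** By Lemma 2, every hyperplane crossing is transversal, whichever adjacent activation pattern is used. For each possible sequence of crossings, the implicit function theorem gives a smooth local flow map. The flow is a continuous selection among finitely many such maps. It is therefore locally Lipschitz, and almost everywhere its derivative is that of the selected map (see also Burden et al., 2016). Simultaneous crossings are treated as consecutive ones.

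Let $\mathcal J(t)$ be the derivative of $(z_j(t))_j$ with respect to $(z_j(0))_j$. Between crossings, $\dot{\mathcal J}=\mathcal M(t)\mathcal J$. Up to conjugation by the output signs,
$$\mathcal M=\operatorname{diag}\big(B(D_j)\big)_j-\frac1n\sum_k\nabla_\theta h_\theta(x_k)\nabla_\theta h_\theta(x_k)^\top .$$
The subtracted matrix is positive semidefinite, with trace $O(d\|\theta\|^2)=\tilde O(1/d)$. Setting $\mathcal B=I_m\otimes B(e_1/2)$, we get
$$\mathcal M=\mathcal B+\tilde O(1/d),\qquad \operatorname{tr}\mathcal M=\tilde O(1/d).$$

Consider a positive neuron $j$; negative neurons follow by reflection. Let $k_1,k_2,\dots$ be the samples that it crosses, in order, and write $X_i=\tilde x_{k_i}$. At the $i$-th crossing, only $\dot\omega_j$ jumps, by $\alpha_j(y_{k_i}-h_\theta(x_{k_i}))X_i/n$. Differentiating the crossing time shows that the $\omega_j$ rows of $\mathcal J$ are multiplied by
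$$S_i=I+\frac{c_i}nX_iX_i^\top,\qquad c_i=\frac{y_{k_i}-h_\theta(x_{k_i})}{X_i^\top D_j^-}=\tilde O(1),$$
where $D_j^-$ is the value of $D_j$ just before the crossing.

**Slowly varying sequences.** Suppose that vectors $\psi_i$ satisfy $\|\psi_i\|\le\Psi$ and $\|\psi_{i+1}-\psi_i\|=\tilde O(d^{-3/2}\Psi)$. We claim that
$$\frac1n\sum_i(X_i^\top\psi_i)^2=\tilde O(\Psi^2). \tag{14}$$
Split the indices into at most $n/d+1$ blocks of length at most $d$. Replacing $\psi_i$ by the first vector of its block changes $X_i^\top\psi_i$ by $\tilde O(\Psi)$. By item 3 of Lemma 1, each block then contributes $\tilde O(d\Psi^2)$ to the sum. This proves (14).

Write $D_j^-=e_1/2+\xi_i+\tilde O(\lambda^2)$, where $\xi_i$ is the gradient of $R$ for the pattern before the $i$-th crossing. We have $\xi_i=\tilde O(\varepsilon)$ and $\xi_{i+1}-\xi_i=y_{k_i}X_i/n=\tilde O(d^{-3/2}\varepsilon)$, so (14) applies to the $\xi_i$. Since $h_\theta(x_k)=\tilde O(\sqrt d\lambda^2)=\tilde O(\varepsilon)$, we obtain
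$$c_i=2\rho_{k_i}+c_i',\qquad c_i'=\tilde O\big(|X_i^\top\xi_i|+\varepsilon\big),\qquad \frac1n\sum_ic_i'^2=\tilde O(\varepsilon^2). \tag{15}$$
Any run of consecutive crossings is the difference of two nested cuts. By item 4, over any such run,
$$\frac1n\sum_i\rho_{k_i}X_iX_i^\top=\tilde O(\varepsilon). \tag{16}$$

**Determinant of the full flow.** By (15) and the trace of (16),
$$\sum_i\log\det S_i=\frac1n\sum_ic_i\|X_i\|^2+\tilde O(d^2/n)=\tilde O(d\varepsilon)=\tilde O(1).$$
Summing over the neurons and adding $\int_0^T\operatorname{tr}\mathcal M$ gives $\log\det\mathcal J(T)=\tilde O(m)$.

**Norm of the full flow.** Let $\psi_{i+1}=S_i\psi_i$ along a run of crossings, and let $\Psi=\max_i\|\psi_i\|$. The increments are $\tilde O(d\Psi/n)$, so (14) applies. By Cauchy–Schwarz, $\sum_i\|\psi_{i+1}-\psi_i\|=\tilde O(\sqrt d\,\Psi)$. Every partial sum of increments has the form
$$\frac2n\sum_i\rho_{k_i}X_iX_i^\top\psi_i+\frac1n\sum_ic_i'X_i(X_i^\top\psi_i).$$
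The first sum is $\tilde O(\varepsilon\sqrt d\,\Psi)$, by summation by parts and (16). The second obeys the same bound, by Cauchy–Schwarz, (14) and (15).

Since $\varepsilon\sqrt d\le d^{-1/2}$, it follows that $\Psi$ is at most twice the initial norm. Every product of consecutive $S_i$ is therefore $I+\tilde O(d^{-1/2})$. The same holds for the block diagonal product $\mathcal P(t,t')$ of all the jumps between times $t'$ and $t$. Duhamel's formula reads
$$\mathcal J(t)=\mathcal P(t,0)+\int_0^t\mathcal P(t,t')\mathcal M(t')\mathcal J(t')\,dt' ,$$
and Grönwall's inequality gives $\mathcal J(T)=e^{T\mathcal B}+\tilde O(d^{-1/2})$.

**Restriction to the hidden weights.** The matrix $\nabla\Phi$ is the $(\omega,\omega)$ block of $\mathcal J(T)$. It equals $I_m\otimes J_0+o(1)$, where $J_0=\operatorname{diag}(\cosh(T/2),1,\dots,1)$. So its inverse has norm at most $2$, and its Schur complement in $\mathcal J(T)$ is an $m\times m$ matrix of norm $\tilde O(1)$. Dividing $\det\mathcal J(T)$ by the determinant of this complement gives $|\det\nabla\Phi|\ge e^{-\tilde O(m)}$.

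Finally, suppose that two points of $\Omega'$ have the same image. By Lemma 2, they are $\tilde O(\varepsilon)$-close neuron by neuron, so the segment between them lies in $\Omega$. Along this segment, $\Phi-I_m\otimes J_0$ is $o(1)$-Lipschitz. Since $J_0\succeq I$, the two points coincide. ∎

### D.2 Information in the final weights

By (4), on $\mathcal G$, every $\omega_j(T)$ lies in a deterministic ellipsoid
$$\mathcal E=Le_1+J_0\,B\big(0,\tfrac12+\tilde O(\varepsilon)\big).$$
As $d\varepsilon\le1$, its volume is at most $e^{\tilde O(1)}$ times that of $B(0,\frac12)$. Condition on the signs and on the training set $\mathsf S$. By Lemma 5 and the area formula, the law of $W$ restricted to $\mathcal G$ is at most $e^{\tilde O(m)}$ times the uniform law on $\mathcal E^m$.

By (6) and its reflection, $z_j(\infty)=\Lambda_\pm z_j(T)$ for $j\in\mathcal I_\pm$. By Lemma 4, the two matrices $\Lambda_\pm$ have norm $\lambda^{-O(1)}$. On $\mathcal G$, let $Z$ consist of:

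- the output signs and $W$;
- the numbers $\alpha_j(T)$ and the entries of $\Lambda_\pm$, rounded to a grid of mesh $d^{-C'}$.

Outside $\mathcal G$, set $Z=\bot$. For a large enough constant $C'$, the variable $Z$ determines a vector $\theta(Z)$ with $\|\theta(Z)-\theta_\infty\|\le\tau/d$ on $\mathcal G$.

Since $m\ge d^2$, the discrete part of $Z$ takes $e^{\tilde O(m)}$ values. So the law of $Z$ given $\mathsf S$ is at most $e^{\tilde O(m)}$ times a fixed probability measure. The mutual information thus satisfies
$$I(\mathsf S;Z)=\tilde O(m).$$
Let $\tilde\theta=\theta(Z)+\tau\mathbf g$. The pairs $(\mathsf S,\hat\theta)$ and $(\mathsf S,\tilde\theta)$ are within total variation distance $1/d+\mathbb P(\mathcal G^c)=o(1)$. It therefore suffices to prove both claims for $\tilde\theta$, which satisfies $I(\mathsf S;\tilde\theta)=\tilde O(m)$.

**Membership.** The samples are independent, so $\sum_kI((x_k,y_k);\tilde\theta)\le I(\mathsf S;\tilde\theta)$. By Pinsker's and Jensen's inequalities, the advantage of any test is at most
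$$\sqrt{I(\mathsf S;\tilde\theta)/(2n)}=\tilde O\big(\sqrt{m/n}\big).$$

**Reconstruction.** An input has absolute cosine at least $c$ with a fixed unit vector with probability at most $2e^{-c^2d/4}$. If the returned vectors were independent of $\mathsf S$, the probability of matching $cn$ inputs would thus be at most
$$2^n\big(2ne^{-c^2d/4}\big)^{cn}=e^{-\Omega(nd)}.$$
By Fano's inequality, the true probability is at most $\big(I(\mathsf S;\tilde\theta)+\log2\big)/\Omega(nd)=\tilde O\big(m/(nd)\big)$.

For $C$ large enough, both bounds are $o(1)$ in the stated ranges. ∎
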